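\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newcommand{\OO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\UW}{\mathrm{UW}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\EW}{\mathrm{EW}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\CUGW}{\textsc{Connected Utilitarian Graph Welfare}}

\begin{document}
\title{The Approximability of Efficient Connected Allocations: Grids and Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Approximability of Efficient Connected Allocations}
\institute{}
\maketitle

\begin{abstract}
We study how well social welfare can be approximated when the goods are the $m$ vertices of a connected graph, the $n$ agents have additive valuations, and every bundle must be connected. The number of agents is part of the input. On paths, utilitarian welfare is known to have a constant-factor approximation. We show that this fails in two dimensions. On square grids, none of utilitarian, Nash and egalitarian welfare can be approximated in polynomial time within any constant unless $\PP=\NP$, or within $2^{\log^{1-\varepsilon}m}$ unless $\NP$ has quasi-polynomial algorithms.
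In contrast, utilitarian welfare has a $(\tw+2)$-approximation that is fixed-parameter tractable in the treewidth $\tw$ alone. This yields a dichotomy: if $\PP\ne\NP$, then utilitarian welfare has a polynomial-time constant-factor approximation on a minor-closed class exactly when the class has bounded treewidth.
Finally, we approximate utilitarian welfare on grids with $h$ rows within $\OO(\sqrt{\min\{n,h\}})$ in polynomial time, and show that a polynomial dependence on $h$ is necessary under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

In the connected fair division model of Bouveret et al.~\cite{BCEIP}, indivisible goods form the vertices of a graph and each agent receives a connected set of them. The standard motivation is land: a map is cut into cells, and every recipient should obtain a single plot. The graph of such a map is a grid or, more generally, a planar graph.

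Bandopadhyay, Datta, Dey, Hota and Sahu~\cite{BDDHS} recently set out to find the graph classes on which welfare can be maximized in this model. Exact optimization is $\NP$-hard already on paths. They obtain algorithms for stars and, when there are few agents, for tree-like graphs. Two questions remain. Which graphs allow a nearly efficient allocation to be found when there are many agents? Are the graphs of land division among them? For utilitarian welfare and constant factors, we answer the first question for all minor-closed classes. The answer to the second is negative.

For an allocation $\mathcal A=(A_1,\dots,A_n)$, the \emph{utilitarian}, \emph{Nash} and \emph{egalitarian} welfare are
\[
\UW(\mathcal A)=\sum_i u_i(A_i),\quad
\NW(\mathcal A)=\Big(\prod_i u_i(A_i)\Big)^{1/n},\quad
\EW(\mathcal A)=\min_i u_i(A_i).
\]
Our algorithms concern the first problem below, which is the optimization version of a problem in~\cite{BDDHS}. Our lower bounds concern the second.

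\begin{definition}[\CUGW]
The input is a connected graph $G$ on $m$ vertices and $n$ additive valuations $u_i:V(G)\to\mathbb Z_{\ge0}$. Find a partition $\mathcal A$ of $V(G)$ into $n$ connected, possibly empty, bundles that maximizes $\UW(\mathcal A)$.
\end{definition}

\begin{definition}[$\beta$-\textsc{Gap Welfare}]
Given the same input and a threshold $t>0$, distinguish the case that some connected allocation has $\EW\ge t$ from the case that every connected allocation has $\UW<nt/\beta$.
\end{definition}

Since $\EW\le\NW\le\UW/n$, a $\beta$-approximation for any one of the three objectives solves $\beta$-\textsc{Gap Welfare}.

\begin{table}[t]
\centering\small
\caption{Polynomial-time approximability of utilitarian welfare. The lower bounds also hold for Nash and egalitarian welfare.}
\label{tab:results}
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.7cm}lll}
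\toprule
\textbf{Structure}&\textbf{Achievable}&\textbf{Not achievable}&\textbf{Assuming}\\
\midrule
Bounded treewidth&$\tw+2$&&\\
Minor-closed class of unbounded treewidth&&any constant&$\PP\ne\NP$\\
Square grid&$\OO(\min\{\sqrt n,m^{1/4}\})$&$2^{\log^{1-\varepsilon}m}$&$\NP\not\subseteq\mathsf{QP}$\\
$h\times L$ grid, $h\le L$&$\OO(\sqrt{\min\{n,h\}})$&$h^\delta$, some $\delta>0$&ETH\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

Table~\ref{tab:results} lists the results.

\medskip\noindent\textbf{Inapproximability on grids.}
Our main result (Theorem~\ref{thm:hard}) is that $\beta$-\textsc{Gap Welfare} is $\NP$-hard on square grids for every constant $\beta$. Under quasi-polynomial reductions it is hard for $\beta=2^{\log^{1-\varepsilon}m}$, even with binary valuations. The grids have no holes or obstacles.

Local gadgets are of little use for such gaps. An allocation that may lose most of the welfare can drop most agents, skip most of the cells that the others value, and use the freed space for detours. We use a global restriction instead. Inside a vertical band of the grid, the pieces of the long bundles have an outerplanar visibility graph. Small separators of this graph split the pieces into small groups, and a typical column switches between groups only a few times. To collect much value, many members of a group must therefore want cells in the same short part of a column. We place the valued cells by hashing labels of a projection game, so this happens only if the labels agree.

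\medskip\noindent\textbf{Parameterized by treewidth.}
The exact utilitarian algorithm of~\cite{BDDHS} is parameterized by treewidth together with the number of agents. A short local-ratio argument removes the second parameter at the cost of a factor $\tw+2$ (Theorem~\ref{thm:tw}). With the hardness on grids, this gives the dichotomy for minor-closed classes (Theorem~\ref{thm:dich}).

\medskip\noindent\textbf{Approximation on grids.}
Giving everything to the agent who values it most is an $n$-approximation. On an $h\times L$ grid we obtain the ratio $\OO(\sqrt{\min\{n,h\}})$ deterministically (Theorem~\ref{thm:grid}). Under ETH, the best ratio in terms of $h$ is thus $h^{\Theta(1)}$. We do not determine the exponent.

\subsection{Related Work}

Aumann, Dombb and Hassidim~\cite{ADH} studied welfare maximization with connected pieces on a line. They gave a constant-factor approximation for utilitarian welfare, showed that egalitarian welfare is hard to approximate below a factor of $2$, and listed two-dimensional cakes among their open directions. We address the discrete version of that question. On paths, a utilitarian ratio of $2$ follows from algorithms for weighted interval selection~\cite{BBFNS,BD}. Kawase, Roy and Sanpui~\cite{KRS} treated sparse valuations on paths. Arunachaleswaran et al.~\cite{ABKR} approximated Nash welfare on an interval cake within $3+o(1)$.

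For other graphs, the complexity of finding Pareto-optimal and fair connected allocations was studied in~\cite{IP,DEGHO}. Bei et al.~\cite{BLLS} bounded the welfare that is lost by requiring connectivity. We know of no earlier superconstant hardness for connected utilitarian welfare with additive valuations, on any class of graphs.

The closest results of a similar form are for \textsc{Node-Disjoint Paths} in grids. That problem has an $\widetilde\OO(m^{1/4})$-approximation~\cite{CK}, and Chuzhoy, Kim and Nimavat~\cite{CKN} proved hardness within $2^{\Omega(\log^{1-\varepsilon}m)}$ under randomized quasi-polynomial reductions. They too extract a partition from a planar routing. Their theorem does not transfer directly, because an agent who values two terminals gets half her value from one of them without any path. Routing parallel paths along a winding corridor, as we do in Lemma~\ref{lem:core}, is an idea from this literature~\cite{CKN,CKN2}. Our treewidth algorithm adapts the stack method of~\cite{BBFNS,BD,YB}.

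\section{Preliminaries}

\textbf{Notations.}
Let $[k]=\{1,\dots,k\}$. For a statement $\psi$, the bracket $[\psi]$ is $1$ if $\psi$ holds and $0$ otherwise. The $h\times L$ grid has $h$ rows, numbered from the top, and $L$ columns. Its vertices are called \emph{cells}. Since the input graph is connected, disjoint connected bundles can always be extended to a connected allocation: repeatedly give a free vertex to the owner of a neighbour. We therefore only construct partial allocations.

The class $\mathsf{QP}$ consists of the problems solvable in deterministic quasi-polynomial time. The Exponential Time Hypothesis (ETH) implies that \textsc{3Sat} cannot be solved in time subexponential in the number of variables.

\medskip\noindent\textbf{Projection Games.}
A \emph{game} $\Gamma$ has finite sets $X$ and $Y$, an alphabet $\Sigma$, and weights $w:X\times Y\to\mathbb Z_{\ge0}$. The weights are regular: for some $\Delta>0$,
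\[
\sum_x w(x,y)=\Delta\ \text{ for all }y,\qquad \E_y\,w(x,y)=\Delta/|X|\ \text{ for all }x.
\]
Expectations over finite sets are uniform. Let $N(x)=\{y:w(x,y)>0\}$. Each $x\in X$ has a nonempty list $\Sigma_x$ of \emph{labels}, which are functions $N(x)\to\Sigma$. The \emph{value} of the game is
\[
\val(\Gamma)=\max_{a_x\in\Sigma_x,\ b:Y\to\Sigma}\ \frac1\Delta\,\E_y\sum_x w(x,y)\,[a_x(y)=b(y)].
\]
The game is \emph{$\sigma$-mixing} if every $f:X\to\mathbb R$ satisfies
\begin{equation}\label{eq:mix}
\E_y\Big(\sum_x w(x,y)f(x)\Big)^2\le\Delta^2\big((\E f)^2+\sigma\,\E f^2\big).
\end{equation}
The next lemma follows from known PCP results by standard techniques.

\begin{lemma}[$\clubsuit$]\label{lem:games}\footnote{The proof of the statement marked $\clubsuit$ is in the Appendix.}
Given a \textsc{3Sat} formula of length $\nu$ and $0<\sigma\le1/2$, one can either determine that the formula is unsatisfiable or construct a $\sigma$-mixing game that has value $1$ if the formula is satisfiable and value at most $\sigma$ otherwise. This can be done deterministically in each of two ways:
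\begin{enumerate}
\item[(i)] in time $\mathrm{poly}(\nu)\,2^{\mathrm{poly}(1/\sigma)}$ and with $|X|\le\mathrm{poly}(\nu)$, provided that $\sigma\ge\nu^{-c_0}$ for an absolute constant $c_0>0$;
\item[(ii)] in time $2^{\OO(\log^4\nu\,\cdot\,\log((\log\nu)/\sigma))}$ and with all weights in $\{0,1\}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Separators.}
See~\cite{Cygan} for tree decompositions. We use a standard separator bound.

\begin{lemma}\label{lem:sep}
For every integer $s\ge1$, a graph with $q$ vertices and treewidth at most $2$ has a set of at most $3q/s$ vertices whose removal leaves components of size at most $s$.
\end{lemma}
\begin{proof}
Root a decomposition of width at most $2$. While more than $s$ vertices remain, take a deepest node whose subtree contains more than $s$ remaining vertices. Add the remaining vertices of its bag to the separator, and discard all vertices of the subtree. The components cut off have size at most $s$, and there are at most $q/s$ rounds.
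\qed\end{proof}

\section{Inapproximability on Grids}

In this section we embed a mixing game into a grid and then choose the parameters.

\begin{theorem}\label{thm:red}
Let $\alpha\ge2$ be a power of two, let $\sigma=\alpha^{-14}$, and let $\Gamma$ be a $\sigma$-mixing game. In time polynomial in $\alpha$ and the size of $\Gamma$, one can construct an instance on a grid and a threshold $t>0$ such that:
\begin{enumerate}
\item if $\val(\Gamma)=1$, then some connected allocation has $\EW\ge t$;
\item if $\val(\Gamma)\le\sigma$, then every connected allocation has $\UW\le31nt/\alpha$.
\end{enumerate}
Every nonzero value of a cell is a weight of $\Gamma$. The grid can be chosen to be square. It can instead be chosen to have $2\alpha^4|X|$ rows and at least as many columns.
\end{theorem}

\begin{proof}
Replace every $x\in X$ by $\alpha^4$ identical copies. This preserves the value. It also preserves~\eqref{eq:mix}, as one sees by averaging $f$ over the copies. From now on $X$ and $\Delta$ refer to the new game. Thus $X=[H]$, where $\alpha^4$ divides $H$. Put $k=\alpha^3$.

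By repeating labels, write every list as $\Sigma_x=\{a_{x,j}:j\in\mathbb Z_\Lambda\}$ with a common length $\Lambda$. Let $Z$ be a pairwise independent family of functions $\Sigma\to\{0,\dots,k-1\}$ of size $\mathrm{poly}(k,|\Sigma|)$. Truncated affine maps over a field of characteristic two form such a family. A \emph{test} is a pair $(y,z)\in Y\times Z$. Let $T$ be the number of tests.

\medskip\noindent\textbf{Construction.}
The rows form $Q$ \emph{layers} of $2H$ rows each. Every layer is cut into $2k$ \emph{blocks} of $H/k$ rows. The columns form $\Lambda$ \emph{zones}, indexed by $\mathbb Z_\Lambda$, and every zone consists of $\alpha$ consecutive \emph{bands}. A band contains, for each test, a \emph{test column} followed by $2H-1$ columns that nobody values. Bands extend over all layers. The choices $Q=\alpha\Lambda T$ and $Q=1$ give the two shapes in the statement.

There is an agent $(\ell,x,i)$ for each $\ell\in[Q]$, $x\in[H]$ and $i\in\mathbb Z_\Lambda$. Her \emph{type} is $(\ell,x)$, and her label in zone $c$ is $a=a_{x,i+c}$. In every column of zone $c$ that belongs to a test $(y,z)$ with $y\in N(x)$, she has one \emph{target}. It is the cell in row
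\[
x+z(a(y))\,H/k
\]
of layer $\ell$, and she values it at $w(x,y)$. She values no other cells. Her total value for any one band is $T\Delta/H$. Let $t=\alpha T\Delta/H$, which is her value for a zone. Then
\begin{equation}\label{eq:nt}
nt=\alpha\Lambda\cdot T\cdot Q\Delta .
\end{equation}

\noindent\textbf{Completeness.}
Let $(a_x)$ and $b$ attain value $1$, and write $a_x=a_{x,j(x)}$. In zone $c$ and layer $\ell$ we serve the $H$ agents $(\ell,x,j(x)-c)$. Every agent is served in exactly one zone, and her label there is $a_x$.

In each column of a test $(y,z)$, give the served agent with index $x$ the cell in row $x+z(b(y))H/k$ of the layer. This is her target whenever she has one. Consider two consecutive test columns of the zone, in which these rows are $x+s$ and $x+s'$. Join the two cells of agent $x$ by a path that runs right, then vertically, then right again. The vertical part lies $H+1-x$ columns after the first test column if $s'\ge s$, and $x$ columns after it otherwise. These $H$ paths are disjoint. So every agent receives a path that contains all her targets in one zone, and $\EW\ge t$.

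\medskip\noindent\textbf{Soundness.}
Suppose that $\val(\Gamma)\le\sigma$, and fix a connected allocation. A bundle that lies within a single band is worth at most $t/\alpha$ to its owner. Discard these bundles, losing at most $nt/\alpha$.

Fix a band. A \emph{piece} is a connected component of the intersection of a remaining bundle with the band. It inherits the type, label and targets of its owner. Every piece meets the first or the last column of the band, so there are at most $4QH$ pieces. The \emph{score} of a piece in a test is its owner's value for its cells in that test column. We show that the expected total score in a uniformly random test is at most $30Q\Delta/\alpha$. There are $\alpha\Lambda$ bands, so by~\eqref{eq:nt} this proves the theorem. Note that one piece has expected score at most $\Delta/H$.

\medskip\noindent\textbf{Thick and crowded pieces.}
A piece is \emph{thick} if it has on average more than $\alpha$ cells in a test column. There are at most $2QH/\alpha$ thick pieces. Their expected score is at most $2Q\Delta/\alpha$.

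A type is \emph{crowded} if it has more than $\alpha^4$ pieces. There are at most $4QH/\alpha^4$ crowded types. In a test $(y,z)$, the agents of type $(\ell,x)$ have at most $k$ distinct targets, each worth $w(x,y)$. So the pieces of crowded types have expected score at most
\[
\frac{4QH}{\alpha^4}\cdot\frac{k\Delta}{H}=\frac{4Q\Delta}{\alpha}.
\]
Let $\mathcal P$ be the set of pieces that are neither thick nor of a crowded type.

\medskip\noindent\textbf{Forming groups.}
Define the \emph{visibility graph} on $\mathcal P$ as follows. Two pieces are adjacent if some vertical segment has one end in each and has no inner cell in a piece of $\mathcal P$. Distinct segments of this kind have disjoint interiors.

Add to the band a new vertex adjacent to all cells of its first and last columns. The resulting graph is planar. Contracting the pieces and shortening the segments shows that it has, as a minor, the visibility graph together with a universal vertex. Hence the visibility graph is outerplanar and has treewidth at most $2$.

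By Lemma~\ref{lem:sep}, there is a set $\mathcal S\subseteq\mathcal P$ of at most $12Qk$ pieces whose removal leaves components with at most $H/k$ pieces each. Call these components \emph{groups}. They do not depend on the test. Since $H\ge\alpha^4$, the expected score of $\mathcal S$ is at most $12Qk\Delta/H\le12Q\Delta/\alpha$.

Cut a test column at the boundaries of the $2Qk$ blocks, and delete the cells of the pieces in $\mathcal S$. Let $J$ be the number of intervals that remain. No piece of $\mathcal S$ is thick, so
\begin{equation}\label{eq:J}
\E J\le2Qk+12Qk\alpha\le14Q\alpha^4 .
\end{equation}
Pieces of $\mathcal P$ that follow each other along one interval are equal or adjacent. Thus each interval meets at most one group.

For a group $F$ and a block $B$, let $M_{F,B}$ be the sum of $w(x,y)$ over all pieces of $F$ whose target in the test lies in $B$. Here $x$ is the index of the piece, and the piece is counted whether or not it contains its target. The score of $F$ inside $B$ is at most $M_{F,B}$, and it is nonzero for at most $J$ pairs $(F,B)$. Applying the Cauchy--Schwarz inequality twice, the expected score of all groups is at most
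\begin{equation}\label{eq:CS}
\E\sqrt{J\sum_{F,B}M_{F,B}^2}\ \le\ \sqrt{\E J\cdot\E\sum_{F,B}M_{F,B}^2}.
\end{equation}

\noindent\textbf{The second moment.}
Expand the squares. We obtain a sum over ordered pairs of pieces, possibly equal, that lie in the same group and have types $(\ell,x)$ and $(\ell,x')$ with the same $\ell$. Such a pair contributes $w(x,y)w(x',y)$ when its targets lie in the same block. Let $a$ and $a'$ be its labels.

First consider the terms with $a(y)\ne a'(y)$. The two targets lie in the blocks numbered $\lceil xk/H\rceil+z(a(y))$ and $\lceil x'k/H\rceil+z(a'(y))$. These coincide with probability at most $1/k$ over $z$. Let $f_{F,\ell}(x)$ be the number of pieces of type $(\ell,x)$ in $F$. We have $f_{F,\ell}\le\alpha^4$, $\E f_{F,\ell}\le1/k$ and $\sum_{F,\ell}\E f_{F,\ell}\le4Q$. By~\eqref{eq:mix}, these terms contribute at most
\[
\frac1k\sum_{F,\ell}\E_y\Big(\sum_xw(x,y)f_{F,\ell}(x)\Big)^2
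\le\frac{4Q\Delta^2}{k}\Big(\frac1k+\sigma\alpha^4\Big)\le\frac{8Q\Delta^2}{\alpha^6}.
\]

Next consider the terms with $a(y)=a'(y)$, and fix $\ell$. For $\gamma\in\Sigma$, let $W_{y,\gamma}$ be the sum of $w(x,y)$ over the pieces in $\mathcal P$ that have a type $(\ell,x)$ and a label mapping $y$ to $\gamma$. The contribution of layer $\ell$ is at most $\E_y\sum_\gamma W_{y,\gamma}^2$. No type in $\mathcal P$ is crowded, so $\sum_\gamma W_{y,\gamma}\le\alpha^4\Delta$. Let $b(y)$ be a symbol that maximizes $W_{y,\gamma}$. The pieces under consideration split into $\alpha^4$ sets with at most one piece for each $x$. Each set is a partial labeling of $\Gamma$, so $\E_yW_{y,b(y)}\le\alpha^4\sigma\Delta$. Therefore
\[
\E_y\sum_\gamma W_{y,\gamma}^2\le\alpha^8\sigma\Delta^2=\Delta^2/\alpha^6 .
\]

Summing over the layers and adding the two bounds gives $\E\sum M_{F,B}^2\le9Q\Delta^2/\alpha^6$. By~\eqref{eq:J} and~\eqref{eq:CS}, the groups have expected score at most $12Q\Delta/\alpha$. The thick pieces, the crowded types, $\mathcal S$ and the groups together score at most $(2+4+12+12)Q\Delta/\alpha$, as required.
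\qed\end{proof}

\begin{theorem}\label{thm:hard}
The following hold for $\beta$-\textsc{Gap Welfare}, and hence for approximating utilitarian, Nash or egalitarian welfare within a factor $\beta$.
\begin{enumerate}
\item[(a)] For every constant $\beta\ge1$, the problem is $\NP$-hard on square grids.
\item[(b)] Let $0<\varepsilon<1$ and $\beta=2^{\log^{1-\varepsilon}m}$. Unless $\NP\subseteq\mathsf{QP}$, there is no polynomial-time algorithm on square grids, even for binary valuations.
\item[(c)] There is $\delta>0$ such that, under ETH, there is no polynomial-time algorithm for $\beta=h^\delta$ on $h\times L$ grids with $h\le L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start from a formula of sufficiently large length $\nu$. Apply Lemma~\ref{lem:games} with $\sigma=\alpha^{-14}$, and then Theorem~\ref{thm:red}. If $\beta<\alpha/31$, solving the resulting gap instance decides the formula.

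For (a), use Lemma~\ref{lem:games}(i) with a constant $\alpha>31\beta$. The reduction takes polynomial time.

For (b), choose $c\ge1$ with $(c+4)(1-\varepsilon)<c$, and use Lemma~\ref{lem:games}(ii) with $\alpha=2^{\lceil\log^c\nu\rceil}$. The valuations are binary. The running time, and hence $m$, is $2^{\OO(\log^{c+4}\nu)}$. Thus $\log^{1-\varepsilon}m=o(\log\alpha)$.

For (c), use Lemma~\ref{lem:games}(i) with $\alpha=\Theta(\nu^{c})$. Choose $c>0$ so small that $\sigma\ge\nu^{-c_0}$ and the reduction takes time $2^{\OO(\nu^{1/4})}$. Take the grid with $h=2\alpha^4|X|\le\mathrm{poly}(\nu)$ rows. Then $h^\delta<\alpha/31$ for a small constant $\delta>0$. A formula with $v$ variables and no repeated clause has length $\OO(v^3\log v)$, so it would be decided in time $2^{o(v)}$.
\qed\end{proof}

\section{Parameterization by Treewidth}

We now show that, among minor-closed classes, grids are the only obstruction to a constant ratio.

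\begin{theorem}\label{thm:tw}
\CUGW{} has a $(\tw+2)$-approximation whose running time is a computable function of $\tw$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Compute a rooted tree decomposition of width $\tw$~\cite{Bod}, with bags $B_\tau$. The nodes whose bags meet a nonempty connected set $S$ form a subtree. Call its highest node the \emph{top} of $S$.

\medskip\noindent\textbf{Algorithm.}
Keep a price $\pi_v$ for every vertex and $\pi_i$ for every agent, all initially zero. Process the nodes, children before parents. At node $\tau$, find an agent $i$ and a connected set $S$ with top $\tau$ that maximize
\[
u_i(S)-\pi_i-\sum_{v\in S}\pi_v .
\]
If there is no such set, or the maximum is not positive, do nothing. Otherwise call the maximum $\delta_\tau$, push $(i,S)$ on a stack, and add $\delta_\tau$ to $\pi_i$ and to $\pi_v$ for all $v\in B_\tau$. At the end, pop the pairs one by one. Accept a pair if it shares neither its agent nor a vertex with a pair accepted before.

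A connected set has top $\tau$ exactly when it meets $B_\tau$ and its vertices occur only in the subtree of $\tau$. So the maximization asks, for each agent, for a maximum-weight connected set through a prescribed vertex in a graph of treewidth at most $\tw$. The standard dynamic program over partitions of the bags solves this in time $2^{\OO(\tw\log\tw)}$ times a polynomial, as for \textsc{Steiner Tree}~\cite{Cygan}.

\medskip\noindent\textbf{Welfare.}
After $\tau$ is processed, $u_i(S)\le\pi_i+\sum_{v\in S}\pi_v$ holds for every agent $i$ and every $S$ with top $\tau$, because $S$ meets $B_\tau$. Prices never decrease. Hence the optimum is at most the sum of the final prices, which is at most $(\tw+2)\sum_\tau\delta_\tau$.

Let $(i,S)$ be pushed at $\tau$, and let $(i',S')$ be pushed at an earlier node $\tau'$. Suppose that $S$ meets $S'$. Then $S$ meets a bag in the subtree of $\tau'$, while its top $\tau$ lies outside this subtree. So $S$ meets $B_{\tau'}$. Consequently, if the two pairs share their agent or a vertex, then $\delta_{\tau'}$ is included in $\pi_i+\sum_{v\in S}\pi_v$ when $\tau$ is processed. Thus $u_i(S)$ is at least $\delta_\tau$ plus the sum of $\delta_{\tau'}$ over all earlier pairs in conflict with $(i,S)$. Every rejected pair is in conflict with an accepted pair that was pushed later. The welfare obtained is therefore at least $\sum_\tau\delta_\tau$.
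\qed\end{proof}

\begin{theorem}\label{thm:dich}
Assume $\PP\ne\NP$, and let $\mathcal G$ be a minor-closed class. \CUGW{} has a polynomial-time constant-factor approximation on the connected graphs of $\mathcal G$ if and only if $\mathcal G$ has bounded treewidth.
\end{theorem}
\begin{proof}
If the treewidth is bounded, apply Theorem~\ref{thm:tw}. Otherwise $\mathcal G$ contains every grid, by the grid minor theorem~\cite{RS}, and Theorem~\ref{thm:hard}(a) applies.
\qed\end{proof}

\section{Approximation on Grids}

An $h\times L$ grid has treewidth at most $h$. On such grids we improve the ratio of Theorem~\ref{thm:tw} to its square root, up to a constant, and remove the dependence of the running time on the parameter.

\begin{theorem}\label{thm:grid}
On $h\times L$ grids with $h\le L$, \CUGW{} has a deterministic polynomial-time $\OO(\sqrt{\min\{n,h\}})$-approximation. In particular, the ratio is $\OO(m^{1/4})$.
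\end{theorem}

For $h<144$ this follows from Theorem~\ref{thm:tw}, so let $h\ge144$. Let $K$ be the power of two with $\sqrt{\min\{n,h\}}\le K<2\sqrt{\min\{n,h\}}$, and put $D=3K$. Then $2D\le h$.

Cut the grid into $K\times K$ \emph{tiles}, starting at the top left corner and clipping at the border. A bundle is \emph{small} if it lies within a tile, and \emph{large} otherwise. The $D$ rows or columns nearest to a side of the grid form a \emph{margin}. The cells outside the four margins form the \emph{core}.

Fix an optimal allocation $\mathcal A^*$. Its welfare is at most the sum of six terms: the value of its small bundles, the value its large bundles collect in the core, and the value it collects in each margin. Lemmas~\ref{lem:small}--\ref{lem:margin} recover an $\Omega(1/K)$ fraction of each term. Returning the best of these allocations proves Theorem~\ref{thm:grid}. We begin with a rounding lemma, which is an instance of the alteration method.

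\begin{lemma}\label{lem:round}
Consider finitely many options $e$ with gains $g_e\ge0$, probabilities $p_e$ and costs $c(e,f)\ge0$. Suppose that $\sum_{f\ne e}p_fc(e,f)\le1/2$ for all $e$. In polynomial time one can find a set $R$ of options with total gain at least $\frac12\sum_ep_eg_e$ such that $\sum_{f\in R\setminus\{e\}}c(e,f)<1$ for all $e\in R$.
\end{lemma}
\begin{proof}
Put each $e$ in $R_0$ independently with probability $p_e$, and let
\[
\Phi=\sum_{e\in R_0}g_e\Big(1-\sum_{f\in R_0\setminus\{e\}}c(e,f)\Big).
\]
Then $\E\Phi\ge\frac12\sum_ep_eg_e$. Since $\Phi$ is a quadratic polynomial in the indicator variables, the method of conditional expectations finds an outcome with $\Phi\ge\E\Phi$. Keep the options of $R_0$ whose factor in parentheses is positive.
\qed\end{proof}

\subsection{Small Bundles and the Core}

\begin{lemma}\label{lem:small}
If the small bundles of $\mathcal A^*$ have total value $W$, then welfare $\Omega(W/K)$ can be achieved in polynomial time.
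\end{lemma}
\begin{proof}
For $\rho=1,2,4,\dots,K$, cut the grid into aligned $\rho\times\rho$ squares. Compute a maximum-weight matching between the agents and these squares. Let $M$ be the largest weight found.

Assign each nonempty small bundle to the square of least $\rho$ that contains it. If $\rho>1$, the bundle meets the last row of the upper half or the last column of the left half of its square. So each square receives at most $2\rho$ bundles. Keeping the most valuable bundle of every square gives a matching. Hence $W\le\sum_\rho2\rho M\le4KM$.
\qed\end{proof}

\begin{lemma}\label{lem:core}
If the large bundles of $\mathcal A^*$ collect value $W$ in the core, then welfare $\Omega(W/K)$ can be achieved in polynomial time.
\end{lemma}
\begin{proof}
Split the tiles that meet the core into twelve classes, by tile row modulo $3$ and tile column modulo $4$. We try every class. Consider one in which the large bundles collect at least $W/12$, and ignore all other tiles. For each tile column $j$ used by the class, the tile columns $j-1,\dots,j+2$ form a \emph{slab}. The slabs lie inside the grid, and consecutive slabs are adjacent. Every tile of the class has at least $2K$ rows above it and below it.

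\medskip\noindent\textbf{Linear program.}
An option $e=(i,I_e,C_e)$ consists of an agent, an interval of slabs, and a set of tiles in these slabs. Its gain $g_e$ is the value of these tiles to $i$. Maximize $\sum_e\lambda_eg_e$ over $\lambda\ge0$, subject to the following bounds on the total $\lambda$-weight:
\begin{itemize}
\item at most $1$ for the options of any one agent;
\item at most $4K$ for the options whose set $C_e$ contains a given tile;
\item at most $4K^2$ for the options whose interval $I_e$ contains a given slab.
\end{itemize}
To solve this program, use a variable for each pair $(i,I)$ and, for each tile in $I$, a further variable bounded above by it. Taking level sets of the tile variables turns a solution into an equivalent $\lambda$ of polynomial support.

The optimum is at least $W/12$. To see this, represent each large bundle that meets a tile by the tiles it meets and the least interval of slabs containing them. A large bundle that meets a tile contains one of its at most $4K$ border cells. A bundle whose interval contains a given slab either meets the first or last column of the slab, or lies inside the slab and meets one of its at most $h/(3K)$ tiles. There are at most $\min\{n,4h\}\le4K^2$ such bundles.

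\medskip\noindent\textbf{Rounding.}
Discard the options of gain zero. For an option $e$ of agent $i$, set
\[
c(e,f)=[f\text{ has agent }i]+\frac{[\min I_e\in I_f]}{K}+\frac{2\,u_i(\bigcup(C_e\cap C_f))}{g_e}.
\]
Then $\sum_f\lambda_fc(e,f)\le1+4K+8K\le13K$. Lemma~\ref{lem:round} with $p_e=\lambda_e/(26K)$ gives a set $R$ of gain $\Omega(W/K)$ whose options have distinct agents. Each $e\in R$ has at least half its gain in \emph{private} tiles, those in no other option of $R$. Moreover, fewer than $K$ other intervals of $R$ contain $\min I_e$. A greedy pass from left to right therefore colours $R$ with $[K]$ so that intervals of the same colour are disjoint.

\medskip\noindent\textbf{Routing.}
We build $K$ disjoint tracks in each slab. Number the columns of the slab $1,\dots,4K$, so that its tiles occupy columns $K+1,\dots,2K$. In (row, column) coordinates, track $s\in[K]$ follows straight segments through
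\begin{gather*}
(K+1-s,\,1),\quad(K+1-s,\,s),\quad(h+1-s,\,s),\\
(h+1-s,\,4K+1-s),\quad(K+1-s,\,4K+1-s),\quad(K+1-s,\,4K).
\end{gather*}
These paths are disjoint, and each continues into the same track of the next slab.

Consider a private tile in rows $r+1,\dots,r+K$ whose option has colour $s_0$. For each $s>s_0$, take the rectangle with rows $r+1-s,\dots,r+K+s$ and columns $s,\dots,2K+s$. Track $s$ uses its left side. Reroute it along the other three sides. The detours are nested and disjoint. They leave free the cells in rows $r+1,\dots,r+K$ and columns $s_0+1,\dots,2K$, which include the tile. Add these cells to track $s_0$.

This change stays within rows $r-K+1,\dots,r+2K$ and columns $1,\dots,3K$. These regions are disjoint for distinct tiles of the class, and they avoid the first and last $K$ rows. So all the changes can be made together. Give the agent of each $e\in R$ the track of her colour in the slabs of $I_e$. The bundles are connected and disjoint, and each contains the private tiles of its option.
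\qed\end{proof}

\subsection{The Margins}

Next to the border there is no room for detours. Here we use the fact that few bundles can interleave along a side.

\begin{lemma}\label{lem:margin}
If $\mathcal A^*$ collects value $W$ in a margin, then welfare $\Omega(W/K)$ can be achieved in polynomial time.
\end{lemma}
\begin{proof}
We treat the top margin. We use only that the number $h$ of rows is at least $2D$, so the proof applies to the other margins after a rotation.

For a nonempty set $S$ of columns, let $\spn(S)$ be the least interval containing it. We say that $S$ \emph{pierces} an interval $J$ if it has a column to the left of $J$, a column in $J$, and a column to the right of $J$.

\medskip\noindent\textbf{Linear program.}
An option $e=(i,S_e)$ consists of an agent and a nonempty set of columns. Its gain $g_e$ is the value to $i$ of all margin cells in these columns. Maximize $\sum_e\lambda_eg_e$ over $\lambda\ge0$, subject to the following bounds on the total $\lambda$-weight:
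\begin{itemize}
\item at most $1$ for the options of any one agent;
\item at most $D$ for the options whose set $S_e$ contains a given column;
\item at most $h$ for the options whose span contains a given column;
\item at most $6D$ for the options that pierce a given interval.
\end{itemize}
For fixed $i$, $\min S_e$ and $\max S_e$, the options are the paths between two nodes of the acyclic digraph with arcs $j\to j'$ for $j<j'$. The objective and all constraints are linear in the arc flows. In particular, a path whose ends lie on opposite sides of $J$ pierces $J$ exactly when it uses an arc entering $J$, and it uses at most one such arc. A flow formulation and a path decomposition thus give an optimal $\lambda$ of polynomial support in polynomial time.

The optimum is at least $W$. Represent each bundle that meets the margin by the columns of its margin cells. The first three constraints clearly hold. Suppose that $q$ bundles pierce $J$. In each, choose three margin cells that witness this, and enlarge the bundle by the at most $3(D-1)$ cells above them.

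Any two enlarged bundles intersect. Indeed, each meets the top row to the left of $J$, in $J$, and to the right of $J$. If they were disjoint, they would contain four cells that alternate along the outer face, contrary to planarity. It follows that an added cell of one lies in the other original bundle, since of two added segments in one column the longer contains the cell chosen for the shorter. Hence $\binom q2\le3(D-1)q$, and $q\le6D$.

\medskip\noindent\textbf{Ordering the options.}
As in the fractional local ratio method~\cite{BHNSS}, we order the support of $\lambda$ so that each option conflicts with little later weight. Let $\mathcal E$ be the set of options not yet ordered, and let $\mu>0$ be its weight. Let each $f\in\mathcal E$ put mass $\lambda_f$ on $\min S_f$ and mass $\lambda_f$ on $\max S_f$. Every column gets mass at most $2D$.

Scan the columns from the left, closing an interval as soon as its mass reaches $13D$. Every interval has mass less than $15D$. The last interval cannot be pierced, and there are at most $2\mu/(13D)$ others. So the options of $\mathcal E$ that pierce some interval have weight at most $12\mu/13$. Choose $e\in\mathcal E$ that pierces none, and make it the next option in the order.

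The set $S_e$ lies within two of the intervals. One of them, $J$, meets $S_e$ and carries at least half the gain of $e$. Put $S'_e=S_e\cap J$ and $J_e=\spn(S'_e)$. An option of $\mathcal E$ that meets $J$ either pierces it or has its first or last column in it. Therefore the options $f$ after $e$ with $S_f\cap J_e\ne\emptyset$ have weight at most $21D$.

\medskip\noindent\textbf{Rounding and routing.}
Set
\begin{align*}
c(e,f)={}&[e,f\text{ have the same agent}]+[f\text{ is after }e\text{ and }S_f\cap J_e\ne\emptyset]\\
&+\frac{[\min J_e\in\spn(S_f)]}{h-D}.
\end{align*}
Then $\sum_f\lambda_fc(e,f)\le1+21D+2\le24D$. Apply Lemma~\ref{lem:round} with $p_e=\lambda_e/(48D)$ and the gains of the sets $S'_e$. We get a set $R$ of gain $\Omega(W/D)$ whose options have distinct agents.

If $e,f\in R$ and $f$ is after $e$, then $S'_f$ avoids $J_e$. So $J_f$ either is disjoint from $J_e$ or strictly contains it. Let $d(e)$ be the number of $f\in R$ with $J_f\supsetneq J_e$. The last term of the cost gives $d(e)<h-D$.

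Give the agent of $e$ the cells of row $h-d(e)$ in the columns of $J_e$, together with all cells above this row in the columns of $S'_e$. This bundle is connected and contains the margin cells of $S'_e$. If $J_f\supsetneq J_e$, then the row of $f$ lies below the whole bundle of $e$, and the columns of $S'_f$ avoid $J_e$. Hence the bundles are disjoint.
\qed\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:games}(i)}

\begin{proof}
We use the theorem of Moshkovitz and Raz~\cite{MR}; see also~\cite[Theorem~2.1]{Mos15}. For $\sigma\ge\nu^{-c_0}$, it reduces the formula, within the stated time, to a projection game on a biregular bipartite graph with $\mathrm{poly}(\nu)$ edges and $2^{\mathrm{poly}(1/\sigma)}$ labels per vertex. The value is $1$ if the formula is satisfiable and at most $\sigma$ otherwise.

Let $w$ count parallel edges. Regard a left label as the function giving its projections, and delete it if it projects differently along two parallel edges. This preserves value $1$ and does not increase the value. If a list is empty, now or below, the formula is unsatisfiable.

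To obtain mixing, compose with an expander, as in fortification~\cite{Mos14}. A power of an explicit constant-degree expander gives a $d$-regular multigraph on $X$ with $d=\mathrm{poly}(1/\sigma)$, whose adjacency matrix $A$ has all nontrivial eigenvalues at most $\sigma d$ in absolute value. Put
\[
w'(x,y)=\sum_{x'}A(x,x')\,w(x',y).
\]
These weights are regular, with $\Delta'=d\Delta$. A new label of $x$ is a function on the union of the sets $N(x')$ with $A(x,x')>0$, whose restriction to each of them lies in $\Sigma_{x'}$. There are $2^{\mathrm{poly}(1/\sigma)}$ such labels.

Value $1$ is preserved. For any fixed $b$, each $x'$ is used $d$ times, each time with a label from $\Sigma_{x'}$. So the value does not increase. Finally, Jensen's inequality and regularity give
\[
\E_y\Big(\sum_xw'(x,y)f(x)\Big)^2\le\Delta^2\,\E(Af)^2\le(d\Delta)^2\big((\E f)^2+\sigma^2\,\E f^2\big).
\]
Hence the new game is $\sigma$-mixing.
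\qed\end{proof}

\section{Proof of Lemma~\ref{lem:games}(ii)}

We use the line--point test, first analysed for small agreement by Arora and Sudan~\cite{AS}, in the form of~\cite[Theorem~1.5]{HKSS}. A \emph{table} assigns to each line $\ell$ of $\F_q^{p}$ a polynomial $P_\ell$ on $\ell$ of degree at most $d$.

\begin{quote}
There is a constant $\tau>0$ with the following property. Let $\varepsilon>\varepsilon_0>(d/q)^\tau$. Suppose that $f:\F_q^{p}\to\F_q$ and a table satisfy $f(z)=P_\ell(z)$ with probability at least $\varepsilon$, for a random line $\ell$ and a random $z\in\ell$. Then some polynomial of degree at most $d$ agrees with $f$ on at least an $\varepsilon-\varepsilon_0$ fraction of $\F_q^{p}$.
\end{quote}

We also use the Schwartz--Zippel lemma: a nonzero polynomial of degree at most $d$ vanishes on at most a $d/q$ fraction of the points. The usual list-decoding form of the test follows.

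\begin{lemma}\label{lem:list}
Let $0<\delta<1$ satisfy $(d/q)^\tau<\delta/2$ and $(d+1)/q\le\delta^2/64$. For every $f:\F_q^{p}\to\F_q$ there is a list of at most $8/\delta$ polynomials of degree at most $d$ with the following property. For every table, the probability that $f(z)=P_\ell(z)$ while no listed polynomial agrees with $f$ at $z$ is at most $\delta$.
\end{lemma}
\begin{proof}
List the polynomials of degree at most $d$ that agree with $f$ on at least a $\delta/4$ fraction of the points. If there were $M=\lfloor8/\delta\rfloor+1$ of them, their agreement sets would cover a fraction at least $M\delta/4-\binom M2d/q>1$.

Let $U$ be the union of the agreement sets. Let $f'(z)=z_1^{d+1}$ on $U$, and $f'=f$ elsewhere. If the probability in the statement exceeded $\delta$, the theorem above would give a polynomial of degree at most $d$ that agrees with $f'$ on a $\delta/2$ fraction of the points. The agreement points in $U$ form a fraction at most $(d+1)/q\le\delta/4$ of all points. So this polynomial agrees with $f$ on a $\delta/4$ fraction of all points, all of them outside $U$. It is then listed, which contradicts the definition of $U$.
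\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:games}(ii)]
We may assume that every clause has three distinct variables. Choose $r=\OO(\log\nu)$ with $r\ge2$. Index the clauses, with repetitions, by all of $\{0,1\}^r$, and the variables by a subset of $\{0,1\}^r$. Put
\[
d=3r,\qquad s=4r+4,\qquad\delta=\frac{\sigma}{4s},\qquad M=(8/\delta)^s .
\]
Let $q$ be the least power of two that satisfies the hypotheses of Lemma~\ref{lem:list} and $4dM/q\le\sigma/2$. Then $\log q=\OO(r\log(r/\sigma))$. Write $\F=\F_q$.

\medskip\noindent\textbf{Arithmetization.}
We use the standard certificates for vanishing on a cube~\cite{BS}. Write points of $\F^{2r}$ as $z=(\xi,\eta)$. For $j\in[3]$, let $E_j(\xi,\eta)$ be the multilinear extension of the indicator that $\eta$ is the $j$th variable of clause $\xi$. Let $S_j(\xi)$ be the multilinear extension of the bit that makes the $j$th literal of $\xi$ true.

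Consider an $s$-tuple $(A_1,A_2,A_3,B,C_1,\dots,C_{2r},C'_1,\dots,C'_{2r})$ of functions of $z$. Call it \emph{legal} on a product of two subsets of $\F^r$ if, on this product, each $A_j$ depends only on $\xi$, the function $B$ depends only on $\eta$, and
\[
A_1A_2A_3=\sum_{i=1}^{2r}z_i(z_i-1)C_i,\qquad
\sum_{j=1}^3E_j\,(A_j-B+S_j)=\sum_{i=1}^{2r}z_i(z_i-1)C'_i .
\]

The formula is satisfiable exactly when some tuple of polynomials of degree at most $d$ is legal on $\F^{2r}$. Given a satisfying assignment, let $B$ be a multilinear extension of it. Let $A_j$ be the multilinear extension of $\xi\mapsto B(\eta)-S_j(\xi)$, where $\eta$ is the $j$th variable of $\xi$. Both left-hand sides then have degree at most $d$ and vanish on $\{0,1\}^{2r}$. Division by the polynomials $z_i(z_i-1)$ gives $C_i$ and $C'_i$. Conversely, in a legal tuple every clause $\xi$ has some $A_j(\xi)=0$. The second identity gives $B(\eta)=S_j(\xi)$ for its $j$th variable $\eta$. So setting $\eta$ to true exactly when $B(\eta)=1$ satisfies the formula.

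\medskip\noindent\textbf{The game.}
Let $Y=\F^{2r}$ and $\Sigma=\F^s$. Let $X$ consist of the planes $\ell\times\ell'$, where $\ell$ and $\ell'$ are lines of $\F^r$, and put $w(x,z)=[z\in x]$. The labels of $x$ are the tuples of polynomials of degree at most $d$ on $x$ that are legal on $x$. If a list is empty, the formula is unsatisfiable. The construction takes time $q^{\OO(r^3)}$, as required, and a satisfiable formula gives value $1$.

The walk from a point to a random incident plane and back to a point is the tensor square of the point--line--point walk on $\F^r$. The latter stays put with probability $1/q$ and otherwise moves to a uniformly random other point. So all nontrivial eigenvalues lie in $[0,1/q]$. These are the squared nontrivial singular values of the averaging operator in~\eqref{eq:mix}. Since $1/q\le\sigma$, the game is $\sigma$-mixing.

\medskip\noindent\textbf{Soundness.}
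Suppose that the formula is unsatisfiable, and fix labels $(a_x)$ and a function $b:Y\to\F^s$. Call a line of $\F^{2r}$ \emph{generic} if both halves of its direction are nonzero. At least half of all lines are generic. A generic line lies in exactly one $x\in X$, and a random point $z$ on a random generic line gives a uniformly random incident pair $(x,z)$.

For each of the $s$ coordinates, form a table by restricting the labels $a_x$ to generic lines and using zero on the other lines. Apply Lemma~\ref{lem:list} to the corresponding coordinate of $b$. The product of the lists contains at most $M$ tuples. Outside an event of probability at most $2s\delta=\sigma/2$, the equality $a_x(z)=b(z)$ implies $a_x(z)=P(z)$ for one of these tuples $P$.

Fix such a $P$. It is not legal on $\F^{2r}$. If it violates one of the two identities, which have degree at most $3d$, then it is legal on at most a $3d/q$ fraction of the planes. Suppose instead that some $A_j$ depends on $\eta$; the case of $B$ is symmetric. Then $A_j(\xi,\eta)-A_j(\xi,\eta')$ is a nonzero polynomial. Choose a random plane $\ell\times\ell'$, a random $\xi\in\ell$, and random distinct $\eta,\eta'\in\ell'$. The triple is uniform subject to $\eta\ne\eta'$, and this condition excludes only zeros of the polynomial. So $P$ is legal on at most a $d/q$ fraction of the planes.

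On a plane $x$ where $P$ is not legal, $P$ differs from $a_x$, and the two agree on at most a $d/q$ fraction of $x$. Hence $\Pr[a_x(z)=P(z)]\le4d/q$. A union bound gives $\val(\Gamma)\le\sigma/2+4dM/q\le\sigma$.
\qed\end{proof}

\end{document}
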